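\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}
\IEEEoverridecommandlockouts

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{stassumption}{Standing Assumption}

\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\bB}{\mathbb B}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\bld}[1]{\boldsymbol{#1}}
\newcommand{\1}{\bld 1}
\newcommand{\ii}{\mathbf i}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}\limits}

\title{\LARGE\bf Detailed balance and the limits of myopic constrained\\ proximal dynamics in multi-agent network games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study myopic best responses in proximal network games with affine, possibly time-varying, coupling constraints. Cenedese, Belgioioso, Grammatico and Cao showed that these dynamics can oscillate, and introduced a central coordinator. We ask whether relaxing the updates would be enough. Consider at least three agents, a constant relaxation, and switching among finitely many strongly connected, row stochastic networks with self-loops. We determine exactly when the best response residual vanishes along every feasible trajectory of every game. The network must be eventually constant. For strategies of dimension two or more, it must satisfy detailed balance. For scalar strategies, its graph must admit no circular layout, and the weights are irrelevant. The main construction gives, for every network without detailed balance, one planar game with time-invariant constraints and an open set of feasible initial profiles from which no choice of relaxations or update order approaches an equilibrium.
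\end{abstract}

\section{Introduction}

\subsection{Motivation: Myopic play under coupling constraints}

In a proximal network game, each agent trades a private convex cost against the distance from a weighted average of its neighbors. The model covers opinion formation and constrained consensus \cite{grammatico,tac}. With local constraints only, and on a fixed strongly connected network with self-loops, repeated best responses reach an equilibrium \cite[Th.~1]{tac}.

Cenedese, Belgioioso, Grammatico and Cao \cite{source} consider time-varying networks and coupling constraints. They give one game where myopic play oscillates and one where it converges \cite[Ex.~1 and~3]{source}. The oscillation motivates their primal--dual scheme, in which a coordinator broadcasts a multiplier.

That oscillation is fragile. It needs an infeasible initial profile, and it disappears if the agents move only part of the way to their best responses. Relaxation also repairs the unconstrained dynamics when self-loops are missing \cite[Cor.~1]{tac}. One may therefore hope to improve on \cite{source} by dropping the coordinator and letting the agents move slowly, or in turns. We determine how far this idea can go.

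\subsection{Literature overview: Best responses and averaging}

Jacobi and Gauss--Seidel iterations are standard heuristics for games with shared constraints \cite{fk}. Their guarantees typically rely on a potential function \cite{ms}. The closest positive result is by Facchinei, Piccialli and Sciandrone \cite{fps}, who analyze regularized Gauss--Seidel methods for generalized potential games. Lemma~\ref{lem:descent} below is an instance of this known descent argument.

For scalar public goods games without coupling constraints, Bayer, Kozics and Sz\H{o}ke \cite{bks} exhibit best response cycles on certain digraphs. They prove convergence when the network can be rescaled to a symmetric one, or to one with weak interactions. The recent work \cite{cbr} constructs periodic orbits of continuous-time best responses, also in strongly monotone games. One of its methods is to choose an orbit first and fit utilities to it. We also choose the motion first. Here, however, the network and the costs are prescribed, the interactions may be arbitrarily weak, and only the constraints are designed.

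Our scalar result is related to time-varying averaging. Increasingly long phases can make three averaging agents oscillate \cite{bhot}, and we reuse this device. Cut-balanced interactions converge \cite{ht}, but constraints destroy cut-balance, since they can stop an agent while its neighbors move. Our counting of alternations is in the spirit of the sign-change arguments for cyclic feedback systems \cite{mps}.

\subsection{Paper contribution}

We say that play \emph{settles} if the distance between the strategies and the best responses tends to zero.

First, for every network without detailed balance and every strategy dimension $n\ge2$, we construct a game in which play fails to settle from an open set of feasible profiles (Theorem~\ref{th:planar}). One game defeats all relaxations and update orders, including vanishing, random and state-dependent ones. Its constraints are time-invariant and are slack at an equilibrium.

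Second, for $n=1$ and time-varying constraints, we characterize the fixed digraphs on which every feasible trajectory converges (Theorem~\ref{th:scalar}).

With two elementary lemmas, these results classify the finite-valued network sequences on at least three agents for which feasible play with a constant relaxation always settles (Theorem~\ref{th:main}). We are not aware of an earlier necessary and sufficient condition for these dynamics. Our proofs do not use the convergence theorem of \cite{source}.

\section{Notation}

Let $\ca N:=\{1,\dots,N\}$. A bold symbol $\bld x$ stacks $x_1,\dots,x_N$, and $\bld x_{-i}$ omits the $i$-th block. The vector of ones is $\1$. We write $\iota_\Omega$ for the indicator function of a set $\Omega$, and $\prox_f(z)$ for the minimizer of $f+\frac12\|\cdot-z\|^2$.

We identify $\bR^2$ with $\bC$. The imaginary unit is $\ii$, the conjugate of $w$ is $w^*$, and the inner product is $\re(w^*w')$.

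For a nonnegative matrix $A=[a_{i,j}]$, the pair $(i,j)$ is an \emph{edge}, and $j$ is a \emph{neighbor} of $i$, if $i\ne j$ and $a_{i,j}>0$. The smallest positive entry of $A$ is $\underline a$.

\section{Mathematical setup and problem formulation}

\subsection{Mathematical formulation}

We use the model of \cite{source}, with $N\ge3$ agents and strategies $x_i\in\Omega_i\subset\bR^n$. The feasible set at time $k$ is
\[
\bld{\ca X}(k):=\Big\{\bld x\in\textstyle\prod_i\Omega_i \;\Big|\; \sum_i C_i(k)x_i\le c(k)\Big\},
\]
with $c(k)\in\bR^M$. Given the other strategies, agent $i$ chooses from $\ca X_i(\bld x_{-i},k):=\{y\mid (y,\bld x_{-i})\in\bld{\ca X}(k)\}$.

\smallskip
\begin{stassumption}[Costs and constraints]
Each $\Omega_i$ is compact and convex. Each $f_i:\Omega_i\to\bR$ is convex and lower semi-continuous. For every $k$, some point of $\prod_i\Omega_i$ satisfies the coupling constraints strictly.\hfill\QEDopen
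\end{stassumption}

\smallskip
\begin{stassumption}[Networks]
Each $A(k)$ is row stochastic, with a positive diagonal and a strongly connected digraph.\hfill\QEDopen
\end{stassumption}
\smallskip

Let $\bar f_i:=f_i+\iota_{\Omega_i}$ and $z_i(k):=\sum_j a_{i,j}(k)x_j(k)$. The best response of agent $i$ is
\[
b_i(k):=\argmin_{y\in\ca X_i(\bld x_{-i}(k),k)} f_i(y)+\tfrac12\|y-z_i(k)\|^2,
\]
and its \emph{residual} is $d_i(k):=b_i(k)-x_i(k)$. We study the dynamics
\begin{equation}\label{eq:dyn}
x_i(k+1)=x_i(k)+\gamma_i(k)\,d_i(k),\qquad \gamma_i(k)\in[0,1].
\end{equation}
The choice $\gamma_i(k)\equiv1$ gives the myopic dynamics of \cite{source}. Other choices give relaxed, sequential and asynchronous play.

A trajectory $(\bld x(k))_{k\ge k_0}$, with any initial time $k_0$, is \emph{feasible} if $\bld x(k)\in\bld{\ca X}(k)$ for all $k\ge k_0$. We consider only such trajectories, since a best response need not exist at an infeasible profile. Feasibility is preserved automatically if $\bld{\ca X}(k)\subseteq\bld{\ca X}(k+1)$ and $\sum_i\gamma_i(k)\le1$. Indeed, $\bld x(k+1)$ is then a convex combination of $\bld x(k)$ and the profiles $(b_i(k),\bld x_{-i}(k))$.

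\subsection{Equilibrium concept and convergence}

A profile with zero residual is a \emph{generalized network equilibrium} (GNWE) of the game at time $k$. To exclude failures caused by the lack of a lasting equilibrium, we keep the existence assumption of \cite{source}.

\smallskip
\begin{stassumption}[Persistent equilibrium]\label{ass:eq}
There are a profile $\bar{\bld x}$, a multiplier $\bar\sigma\in\bR^M$ and weights $\alpha_i(k)>0$ summing to one such that, for all large $k$ and all $i$,
\begin{gather*}
\bar x_i=\prox_{\bar f_i}\big(\textstyle\sum_j a_{i,j}(k)\bar x_j-\alpha_i(k)C_i(k)^\top\bar\sigma\big),\\
0\le\bar\sigma\perp c(k)-\textstyle\sum_jC_j(k)\bar x_j\ge0 .
\end{gather*}
\hfill\QEDopen
\end{stassumption}
\smallskip

Our positive results do not need this assumption. In all our counterexamples, the origin is strictly feasible and minimizes every $f_i$. The assumption then holds with $\bar{\bld x}=0$ and $\bar\sigma=0$, for any weights.

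\smallskip
\begin{example}[Relaxation can help]
In \cite[Ex.~1]{source}, two agents share the constraint $x_1+x_2=0$. With $\gamma_i(k)\equiv\gamma$, each step preserves $x_1-x_2$ and multiplies $x_1+x_2$ by $1-2\gamma$. The oscillation thus requires both $\gamma=1$ and an infeasible start.\hfill\QEDopen
\end{example}

\smallskip
\begin{definition}[Myopic stability]
Fix $\gamma\in(0,1]$. A sequence $(A(k))$ is \emph{myopically stable in dimension $n$} if $\bld d(k)\to0$ along every feasible trajectory of \eqref{eq:dyn} with $\gamma_i(k)\equiv\gamma$, in every game on $(A(k))$ that has strategies in $\bR^n$ and satisfies the standing assumptions.\hfill\QEDopen
\end{definition}
\smallskip

This property does not assert convergence to a persistent equilibrium. It is necessary for the trajectories to converge at all. In a time-invariant game, it implies that every cluster point at which the best response is continuous is a GNWE.

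\subsection{Two properties of the network}

Let $q>0$ be the left Perron--Frobenius eigenvector of $A$. The matrix is \emph{reversible}, or satisfies \emph{detailed balance}, if $q_ia_{i,j}=q_ja_{j,i}$ for all $i,j$.

\smallskip
\begin{definition}[Vortex and circular layout]
A \emph{vortex} of $A$ is a vector $v\in\bC^N$ with $\im\big(v_i^*(Av)_i\big)>0$ for all $i$. A \emph{circular layout} of $A$ is a family of angles $\phi_i\in\bR/2\pi\mathbb Z$, not all equal, such that $\phi_j-\phi_i\in[0,\pi)$ modulo $2\pi$ for every edge $(i,j)$.\hfill\QEDopen
\end{definition}
\smallskip

In a vortex, each agent sees the average of its neighbors ahead of itself, in the counterclockwise sense. In a circular layout, each single neighbor is level with the agent or ahead of it.

\smallskip
\begin{lemma}\label{lem:vortex}
$A$ has a vortex if and only if it is not reversible.\hfill\QEDopen
\end{lemma}
\begin{proof}
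See Appendix~A.
\end{proof}

\section{Convergence and non-convergence results}

We state the classification first, and then its four components.

\smallskip
\begin{theorem}[Classification]\label{th:main}
Let $N\ge3$ and $\gamma\in(0,1]$, and let $(A(k))$ take finitely many values. The sequence is myopically stable in dimension $n$ if and only if it is eventually equal to one matrix $A$ and
\begin{enumerate}[(i)]
\item $A$ is reversible, in the case $n\ge2$;
\item $A$ has no circular layout, in the case $n=1$.\hfill\QEDopen
\end{enumerate}
\end{theorem}
\smallskip

The necessity of (i) holds in a much stronger form.

\smallskip
\begin{theorem}[Irreversible networks]\label{th:planar}
Let $A$ be not reversible, $n\ge2$, $\mu\ge0$ and $f_i=\frac\mu2\|\cdot\|^2$. There exist local sets $\Omega_i$, time-invariant affine coupling constraints, a compact set $\ca T\subset\bld{\ca X}$ with non-empty interior, a number $d_0>0$ and a neighborhood $\ca U$ of $A$ with the following properties.
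\begin{enumerate}[(i)]
\item The origin is interior to $\bld{\ca X}$, so Standing Assumption~\ref{ass:eq} holds.
\item For every network in $\ca U$, the residual at every point of $\ca T$ has norm at least $d_0$.
\item For all $A(k)\in\ca U$ and all $\gamma_i(k)\in[0,1]$, every trajectory of \eqref{eq:dyn} that starts in $\ca T$ stays in $\ca T$.
\end{enumerate}
In particular, these trajectories are feasible, and none of their cluster points is a GNWE.\hfill\QEDopen
\end{theorem}
\begin{proof}
See Appendix~B.
\end{proof}
\smallskip

For $\mu>0$, these games are otherwise well behaved. Without the coupling constraints, the best response is a contraction with factor $1/(1+\mu)$ in the norm $\max_i\|x_i\|$, and $\mu$ may be arbitrarily large. Moreover,
\[
\textstyle\sum_i q_i\big\langle e_i,\,e_i-\sum_ja_{i,j}e_j\big\rangle=\frac12\sum_{i,j}q_ia_{i,j}\|e_i-e_j\|^2\ge0,
\]
so the $q$-weighted pseudo-gradient, in the sense of Rosen \cite{rosen}, is strongly monotone. Neither property compensates for any violation of detailed balance, however small.

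\smallskip
\begin{theorem}[Scalar strategies]\label{th:scalar}
Let $n=1$ and $A(k)\equiv A$.
\begin{enumerate}[(i)]
\item If $A$ has no circular layout, then every feasible trajectory of \eqref{eq:dyn} converges, for all $\gamma_i(k)\in[0,1]$.
\item If $A$ has a circular layout, then for every constant $\gamma\in(0,1]$ there is a game, with $f_i=0$ and $N-1$ time-varying coupling constraints, that has a feasible trajectory with $\limsup_k\|\bld d(k)\|\ge\underline a/2$.\hfill\QEDopen
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~D.
\end{proof}

\smallskip
\begin{lemma}[Reversible networks]\label{lem:descent}
If $A(k)\equiv A$ is reversible, then every feasible trajectory of \eqref{eq:dyn} satisfies $\sum_k\sum_i\gamma_i(k)\|d_i(k)\|^2<\infty$.\hfill\QEDopen
\end{lemma}

\smallskip
\begin{lemma}[Switching networks]\label{lem:switch}
A finite-valued sequence $(A(k))$ that is not eventually constant is not myopically stable in any dimension.\hfill\QEDopen
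\end{lemma}
\smallskip

Both lemmas are proved in Appendix~C. Theorem~\ref{th:main} now follows. By Lemma~\ref{lem:switch}, only eventually constant sequences need to be considered. Since the initial time is arbitrary, we may assume $A(k)\equiv A$. Then Lemma~\ref{lem:descent} and Theorem~\ref{th:planar} give (i), and Theorem~\ref{th:scalar} gives (ii).

\section{Illustrative example}

All three regimes occur among the doubly stochastic networks
\[
A=\begin{bmatrix}\frac12&a&\frac12-a\\[2pt] \frac12-a&\frac12&a\\[2pt] a&\frac12-a&\frac12\end{bmatrix},\qquad a\in[\tfrac14,\tfrac12].
\]
For $a=\frac14$ the matrix is symmetric, so it is myopically stable in every dimension.

For $\frac14<a<\frac12$, the vector $v_j=e^{2\pi\ii j/3}$ is a vortex, because $\im(v_i^*(Av)_i)=(2a-\frac12)\sin\frac{2\pi}3$. There is no circular layout, since two mutual neighbors must have the same angle. Feasible scalar play therefore always converges, while planar play can fail to settle under every relaxation.

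For $a=\frac12$, the angles $\phi_j=2\pi j/3$ form a circular layout, and stability fails in every dimension.

\section{Conclusion and outlook}

For vector strategies and general coupling constraints, relaxing or scheduling the myopic best responses cannot replace the coordination proposed in \cite{source} on any network without detailed balance. For scalar strategies on a fixed network, the obstruction is combinatorial. It is absent, for instance, when the two-way links connect all agents.

These statements concern the dynamics \eqref{eq:dyn} and do not exclude other coordinator-free algorithms. We leave open the scalar classification under time-invariant constraints, and the case of networks that take infinitely many values.

\appendix

\subsection{Proof of Lemma~\ref{lem:vortex}}

Write $\tau_i(v):=\im(v_i^*(Av)_i)$. If $A$ is reversible, then $\sum_iq_i\tau_i(v)=\sum_{i,j}q_ia_{i,j}\im(v_i^*v_j)=0$ by antisymmetry. Hence there is no vortex.

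Conversely, call a cyclic sequence of agents \emph{balanced} if the products of the entries of $A$ along it in the two directions are equal. By Kolmogorov's criterion \cite[Sec.~1.5]{kelly}, an irreducible stochastic matrix is reversible if and only if every such sequence is balanced. Take a shortest unbalanced one. It has no repeated agent, since otherwise it splits into two shorter ones. Label it $1,\dots,\ell$, where $\ell\ge3$, so that, with indices modulo $\ell$,
\begin{equation}\label{eq:unbal}
\textstyle\prod_{i=1}^\ell a_{i,i+1}>\prod_{i=1}^\ell a_{i,i-1}.
\end{equation}

This cycle has no chord. Indeed, suppose $a_{r,s}>0$ for non-adjacent $r,s$ on it. The chord splits the cycle into two shorter, hence balanced, cycles. The one that uses $(r,s)$ in the forward direction has a positive product, so $a_{s,r}>0$. Multiplying the two balance equations and cancelling $a_{r,s}a_{s,r}$ contradicts \eqref{eq:unbal}.

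By \eqref{eq:unbal}, there are numbers $\theta_i>a_{i,i-1}/a_{i,i+1}$ with product one. Choose $t_i>0$ with $t_i/t_{i-1}=\theta_i$. We solve
\[
\im(v_i^*v_{i+1})=t_i,\qquad i=1,\dots,\ell .
\]
Set $v_1=1$. Each of $v_2,\dots,v_{\ell-1}$ in turn must lie on a line that misses the origin, and we choose it non-real. Then $v_1$ and $v_{\ell-1}$ are independent over $\bR$, so the last two equations determine $v_\ell$. Set the other entries to zero. On the cycle, $\tau_i(v)=a_{i,i+1}t_i-a_{i,i-1}t_{i-1}>0$.

Now suppose $v$ is supported on $S\ne\ca N$ and $\tau_i(v)>0$ on $S$. Some $r\notin S$ has a neighbor in $S$. After a small perturbation of $v$ on $S$, we have $w:=(Av)_r\ne0$. Setting $v_r=-\ii\epsilon w$ gives $\tau_r=\epsilon|w|^2>0$. For small $\epsilon>0$, the inequalities on $S$ persist. Induction on $|S|$ gives a vortex.\hfill\QED

\subsection{Proof of Theorem~\ref{th:planar}}

It suffices to treat $n=2$. For $n>2$, multiply each $\Omega_i$ by $[-1,1]^{n-2}$, and $\ca T$ by the product of these cubes. The added coordinates decouple.

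The idea is to confine each agent to a thin lens whose position is set by another agent. The vortex makes the forward tip of the lens the best response. Moving toward that tip can only advance the lens of the preceding agent.

\smallskip
\subsubsection{The game}
Let $v$ be a vortex, so $v_i\ne0$ for all $i$. Use the coordinates $u_i:=x_i/v_i$, and let $\Omega_i$ be the disc $|u_i|\le1$. In these coordinates, the best response of agent $i$ is the projection of
\[
p_i(\bld u):=\frac{\sum_ja_{i,j}v_ju_j}{(1+\mu)v_i}
\]
onto its feasible set. We have $\im p_i(\1)>0$. Hence we can choose $\eta\in(0,\pi/4)$, and then $r\in(0,\frac1{16}\sin\eta]$, such that for all $i$
\begin{equation}\label{eq:cone}
\arg\big(p_i(\bld u)-b\big)\in(2\eta,\pi-2\eta)
\end{equation}
whenever $u_1,\dots,u_N,b\in\bB:=\{w\mid |w-1|\le r\}$. By compactness, \eqref{eq:cone} holds, with the same $v$, for all networks in a neighborhood $\ca U$ of $A$. This is the only place where the network enters.

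Choose $\epsilon>0$ small and then an integer $m$ large, so that
\[
D:=\frac{3N\epsilon}{\sin\eta}\le\frac r4,\qquad D^2\le\frac\epsilon4,\qquad \frac\pi m\le\frac\epsilon4 .
\]
Put $\kappa:=1+e^{-\ii\eta}$ and
\[
H(u,s):=\max_{\nu^m=1}\re\big(\nu^*(\kappa s-u)\big).
\]
The coupling constraints are
\begin{equation}\label{eq:constr}
H(u_i,u_{i+1})\le1+\epsilon,\qquad i\in\ca N,
\end{equation}
with indices modulo $N$. These are $Nm$ affine inequalities. The origin is interior to the feasible set, which proves (i).

Below we use only that the directions $\nu$ are $m$ equally spaced unit vectors and that $p_i$ is complex linear. We may therefore rotate all coordinates by a common angle.

\smallskip
\subsubsection{Monotonicity}
Call $t\in\bC$ \emph{forward} if $t=|t|\,\ii e^{\ii\vartheta}$ with $|\vartheta|\le r$. If $t$ is forward and all arguments lie in $\bB$, then
\begin{subequations}
\begin{align}
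H(u+t,s)&\ge H(u,s)+\tfrac12|t|\sin\eta,\label{eq:mon1}\\
H(u,s+t)&\le H(u,s).\label{eq:mon2}
\end{align}
\end{subequations}
To see this, note that $|\kappa s-u-e^{-\ii\eta}|\le3r$ for $u,s\in\bB$. Every maximizing direction therefore satisfies
\begin{equation}\label{eq:nu}
|\nu-e^{-\ii\eta}|\le6r+\pi/m\le7r .
\end{equation}
Since $\re(\ii e^{\ii\eta})=\re(\kappa\ii e^{\ii\eta})=-\sin\eta$ and $|\kappa|\le2$, we get
\begin{align*}
-\re(\nu^*t)&\ge(\sin\eta-8r)|t|,\\
\re(\nu^*\kappa t)&\le(16r-\sin\eta)|t|.
\end{align*}
A maximizer at $(u,s)$ gives \eqref{eq:mon1}, and a maximizer at $(u,s+t)$ gives \eqref{eq:mon2}.

\smallskip
\subsubsection{The tip of the lens}
For $\cos D\le|s|\le1$ and $|\lambda|\le r$, let $G_s(\lambda):=H(e^{\ii\lambda}s/|s|,s)$. Rotate so that $s>0$. The counterclockwise chords of the arc $\{e^{\ii\lambda}\mid|\lambda|\le r\}$ are forward, and $H$ is $1$-Lipschitz in its first argument. By \eqref{eq:mon1} and subdivision of the arc, the difference quotients of $G_s$ lie in $[\frac12\sin\eta,1]$. Also $\kappa s-1=e^{-\ii\eta}-\kappa(1-s)$, so
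\[
|G_s(0)-1|\le2(1-\cos D)+\pi/m\le\epsilon/2 .
\]
Thus $G_s(\lambda)=1+\epsilon$ has a unique solution $\lambda(s)$. It is continuous in $s$ and satisfies
\begin{equation}\label{eq:lead}
\epsilon/2\le\lambda(s)\le3\epsilon/\sin\eta=D/N .
\end{equation}

\smallskip
\subsubsection{The set $\ca T$}
Given $u_i=\rho_ie^{\ii\phi_i}$ with $\phi_i\in\bR$ and $\rho_i\in[\cos D,1]$, define
\[
\beta_i:=\phi_{i+1}+\lambda(u_{i+1}),\qquad g_i:=\beta_i-\phi_i ,
\]
where $\phi_{N+1}=\phi_1$. The angles telescope, so \eqref{eq:lead} gives
\begin{equation}\label{eq:gaps}
N\epsilon/2\le\textstyle\sum_ig_i\le D .
\end{equation}
Let $\ca T$ consist of the profiles that have such a representation with
\begin{equation}\label{eq:T}
g_i\ge0,\qquad\rho_i\cos(D-g_i)\ge\cos D,\qquad i\in\ca N.
\end{equation}
On $\ca T$ we have $\phi_i-\phi_{i+1}\le D/N$ for all $i$, hence $|\phi_i-\phi_j|\le D$ for all $i,j$. We may take $\phi_1\in[0,2\pi]$, so $\ca T$ is compact. All defining inequalities are strict when $\phi_i=0$ and $\rho_i$ is slightly below one. Hence $\ca T$ has non-empty interior.

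\smallskip
\subsubsection{Best responses on $\ca T$}
Fix $\bld u\in\ca T$ and rotate so that $\phi_1=0$. Then $|\phi_i|\le D$ and $|\beta_i|\le2D$, so $u_i$ and $w_i:=e^{\ii\beta_i}$ lie in $\bB$. By \eqref{eq:T}, $u_i$ belongs to the convex cap
\[
\ca C_i:=\big\{w\ \big|\ |w|\le1,\ \re\big(we^{-\ii(\beta_i-D)}\big)\ge\cos D\big\},
\]
whose corners are $e^{\ii(\beta_i-2D)}$ and $w_i$. The vector $w_i-u_i$ thus lies between the chord direction $\ii e^{\ii(\beta_i-D)}$ and the tangent direction $\ii e^{\ii\beta_i}$. Since $3D\le r$, it is forward.

By \eqref{eq:mon1}, $H(u_i,u_{i+1})\le H(w_i,u_{i+1})=1+\epsilon$. Hence $\bld u$ is feasible. By \eqref{eq:mon2}, $H(u_{i-1},w_i)\le H(u_{i-1},u_i)\le1+\epsilon$. Hence $w_i$ is a feasible choice for agent $i$.

The normal cone of that agent's feasible set at $w_i$ contains $w_i$, from the disc. It also contains $-\nu$, where $\nu$ attains $H(w_i,u_{i+1})$. We have $|\arg w_i|\le r$, and \eqref{eq:nu} gives $|\arg(-\nu)-(\pi-\eta)|\le11r$. As $12r<\eta$, the cone spanned by these two vectors contains all directions in $(2\eta,\pi-2\eta)$. By \eqref{eq:cone}, it contains $p_i(\bld u)-w_i$. Therefore $w_i$ is the best response.

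By \eqref{eq:gaps}, some $g_i$ lies in $[\epsilon/2,D]$, and then $|w_i-u_i|\ge\sin(\epsilon/2)$. This proves (ii), with $d_0=\sin(\epsilon/2)\min_i|v_i|$.

\smallskip
\subsubsection{Invariance}
Let $u_i^+=u_i+\gamma_i(w_i-u_i)$ with arbitrary $\gamma_i\in[0,1]$. Then $u_i^+\in\ca C_i\cap\bB$. So $u_i^+=\rho_i^+e^{\ii\phi_i^+}$ with $\rho_i^+\in[\cos D,1]$ and $\phi_i^+\in[\phi_i,\beta_i]$.

The step $u_{i+1}^+-u_{i+1}$ is forward, and $|\beta_i-\phi_{i+1}^+|\le4D\le r$. Hence \eqref{eq:mon2} yields
\[
G_{u_{i+1}^+}(\beta_i-\phi_{i+1}^+)=H(w_i,u_{i+1}^+)\le1+\epsilon .
\]
Since $G_s$ is increasing, $\beta_i^+\ge\beta_i$. Thus $g_i^+\ge\beta_i-\phi_i^+\ge0$ for all $i$. Applying \eqref{eq:gaps} to $\bld u^+$ then gives $g_i^+\le D$. Finally, because $u_i^+\in\ca C_i$,
\[
\rho_i^+\cos(D-g_i^+)\ge\rho_i^+\cos\big(D-(\beta_i-\phi_i^+)\big)\ge\cos D .
\]
So $\bld u^+\in\ca T$, which proves (iii).\hfill\QED

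\subsection{Proofs of Lemmas~\ref{lem:descent} and~\ref{lem:switch}}

\subsubsection{Descent}
The function
\[
\Phi(\bld x):=\textstyle\sum_iq_if_i(x_i)+\frac14\sum_{i,j}q_ia_{i,j}\|x_i-x_j\|^2
\]
is bounded below on $\prod_i\Omega_i$. By reversibility, the gradient of its quadratic part in $x_i$ is $q_i(x_i-z_i)$. Since $x_i$ is a feasible choice, the optimality of $b_i$ gives
\[
f_i(b_i)-f_i(x_i)+\langle x_i-z_i,d_i\rangle\le-\|d_i\|^2 .
\]
For the steps $e_i=\gamma_id_i$, the second-order term satisfies
\[
\textstyle\frac14\sum_{i\ne j}q_ia_{i,j}\|e_i-e_j\|^2\le\sum_iq_i(1-a_{i,i})\gamma_i\|d_i\|^2 .
\]
By convexity of the $f_i$, each step therefore decreases $\Phi$ by at least $\sum_iq_ia_{i,i}\gamma_i\|d_i\|^2$. Summing over $k$ proves Lemma~\ref{lem:descent}.

\smallskip
\subsubsection{Stopping all agents but one}
Let $\Omega_j=[-2,2]$, and fix $i\in\ca N$ and $v\in[1,2]^N$. Let $j\mapsto j'$ be a cyclic permutation of $\ca N\setminus\{i\}$. It has no fixed point, because $N\ge3$. Impose
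\begin{equation}\label{eq:freeze}
2x_{j'}/v_{j'}-x_j/v_j\le1,\qquad j\ne i .
\end{equation}
The origin satisfies these $N-1$ constraints strictly. If $\bld x_{-i}=v_{-i}$, they are all active, and each $x_j$ with $j\ne i$ occurs with both signs. Those agents cannot move, while agent $i$ is restricted only by $\Omega_i$.

\smallskip
\subsubsection{Switching}
It suffices to treat $n=1$, since further coordinates can be started at zero. There are $A\ne A'$ with $(A(k),A(k+1))=(A,A')$ for infinitely many $k$. Let them differ in row $i$. Take $f_j(x)=x^2/2$, impose \eqref{eq:freeze} at all times, and start from $v$. The trajectory is feasible, and
\begin{gather*}
d_i(k)=\big(1-\tfrac12a_{i,i}(k)\big)\big(T(A(k))-x_i(k)\big),\\
T(A):=\textstyle\sum_{j\ne i}a_{i,j}v_j/(2-a_{i,i}).
\end{gather*}
The coefficients of the $v_j$ in $T(A)$ sum to $(1-a_{i,i})/(2-a_{i,i})$, so they determine row $i$ of $A$. We can thus choose $v$ with $T(A)\ne T(A')$. If $\bld d(k)\to0$, then along the chosen times $x_i(k)\to T(A)$ and $x_i(k+1)\to T(A')$. But $x_i(k+1)-x_i(k)\to0$, a contradiction. This proves Lemma~\ref{lem:switch}.\hfill\QED

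\subsection{Proof of Theorem~\ref{th:scalar}}

The first step proves (ii). The remaining steps prove (i), by extracting a circular layout from any feasible trajectory that does not converge.

\smallskip
\subsubsection{From a layout to an oscillation}
Take $f_i=0$, $\Omega_i=[-2,2]$ and $\bld x=\1+\bld y$ with $\bld y\in[0,1]^N$. By imposing \eqref{eq:freeze} with $v=\bld x(k)$, we can realize, as a feasible trajectory, any sequence of single-agent updates $y_i\leftarrow y_i+\gamma((A\bld y)_i-y_i)$.

Group the agents into classes of equal angle. Define $s_i(\psi)=1$ if $\phi_i+\psi\in[0,\pi)$ modulo $2\pi$, and $s_i(\psi)=0$ otherwise. As $\psi$ increases, each class flips infinitely often. When a class $S$ flips, all its outside neighbors already have its new value. Antipodal classes flip together, but no edge joins them, so we may treat them one after the other.

Start from $\bld y=\bld s(0)$. To imitate a flip of $S$, update its members cyclically, beginning with one that has a neighbor outside $S$. Such a member exists because $S\ne\ca N$. By strong connectivity and the self-loops, after $|S|$ sweeps every value in $S$ is a convex combination with positive weight on the outside neighbors. The weight on the initial values in $S$ therefore decays geometrically. With enough sweeps, the flip increases $\|\bld y-\bld s\|_\infty$ by as little as we wish.

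Choose these increments with sum at most $\underline a/4$. At the first update of each flip we have $|(A\bld s)_i-s_i|\ge\underline a$, where $\bld s$ is the pattern before the flip. Hence $|d_i|\ge\underline a/2$, which proves (ii).

\smallskip
\subsubsection{Normalizing an oscillation}
Consider a feasible trajectory that does not converge. Let $p_i(\bld x):=\prox_{\bar f_i}((A\bld x)_i)$. Scalar proximal maps are nondecreasing and $1$-Lipschitz. The best response is the projection of $p_i(\bld x)$ onto an interval containing $x_i$. So $x_i(k+1)$ lies between $x_i(k)$ and $p_i(\bld x(k))$.

Let $U_i:=\limsup_kx_i(k)$ and $L_i:=\liminf_kx_i(k)$. If $U_i>L_i$, there are arbitrarily late upward steps that end arbitrarily near $U_i$. Hence $U_i\le p_i(U)$, and likewise $L_i\ge p_i(L)$. For every $i$ it follows that
\[
U_i-L_i\le p_i(U)-p_i(L)\le\big(A(U-L)\big)_i .
\]
By strong connectivity, $U-L=\omega\1$ with $\omega>0$, and equality holds throughout. Thus $p(U)=U$ and $p(L)=L$, and $\prox_{\bar f_i}$ is a translation on $[(AL)_i,(AU)_i]$.

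Put $\bld y:=(\bld x-L)/\omega$. Each $y_i$ has lower limit $0$ and upper limit $1$, and $y_i(k+1)$ lies between $y_i(k)$ and $(A\bld y(k))_i+o(1)$. For $\theta\in[0,1]$, the point $L+\theta\omega\1$ is fixed by the monotone map $p$. So the sets $\{\bld y\le\theta\1\}$ and $\{\bld y\ge\theta\1\}$ are invariant. Consequently $\max_iy_i(k)\ge1$ and $\min_iy_i(k)\le0$ for all $k$.

Say that agent $i$ \emph{holds} the value $\chi\in\{0,1\}$ \emph{at level $l$} at time $k$ if
\[
|y_i(k)-\chi|\le\delta_l:=\tfrac13(\underline a/2)^l .
\]
No agent holds both values at once. We will use only levels $l\ge0$ below a bound that depends on $N$. After discarding finitely many times, the following hold for all these levels.
\begin{enumerate}[(H1)]
\item At every time, each value is held at level $l$ by some agent.
\item Suppose $i$ holds $\chi$ at level $l+1$ at time $k+1$, but not at time $k$. Then $i$ and all its neighbors hold $\chi$ at level $l$ at time $k$.
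\end{enumerate}
Property (H1) follows from the bounds above. For (H2), take $\chi=1$; the other case is symmetric. The step of $i$ is upward, so $(A\bld y(k))_i\ge1-\delta_{l+1}-o(1)$. Since $\bld y(k)\le(1+o(1))\1$, every $j$ with $a_{i,j}>0$ has $1-y_j(k)\le\delta_{l+1}/\underline a+o(1)\le\delta_l$.

\smallskip
\subsubsection{Counting alternations}
Given a finite time interval $I$, list the times in $I$ at which $i$ holds a value at level $l$. Split the list into maximal consecutive groups with the same value, and call these \emph{runs}. Their number $K_i^l(I)$ is nonincreasing in $l$. Applying (H2) at the start of each run but the first gives
\begin{equation}\label{eq:count}
K_j^l(I)\ge K_i^{l+1}(I)-1\quad\text{for each edge }(i,j).
\end{equation}
We claim that, for every level $l$,
\begin{equation}\label{eq:sharp}
K_i^{2N}(I)\ge2N\ \Longrightarrow\ K_i^l(I)\ge2 .
\end{equation}

Fix $\chi$. We show that $i$ holds $\chi$ at level $l$ at some time in $I$. By (H1), some $j$ holds $\chi$ at level $l+N$ at the last time of $I$, and we may assume $j\ne i$. Join shortest paths from $i$ to $j$ and from $j$ to $i$ into a walk, with positions $0,\dots,\ell$ and $\ell\le2N-2$.

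Place a token with value $\chi$ and level $l+N$ at the position of $j$, and run time backward. The token stays put while its agent holds its value at its level. Otherwise it advances one position and lowers its level by one. By (H2), its agent always holds its value at its level. If it reaches position $\ell$ within $I$, we are done.

Suppose it does not. There are $2N-1$ decreasing times in $I$ at which $i$ holds $1-\chi,\chi,1-\chi,\dots$ at level $2N$. At each of these times, release at position $0$ a token with that value and level $2N$, subject to the same rule. Tokens with opposite values never share a position, and a token advances by at most one position per step. So each token stays strictly behind the preceding one. At the first time of $I$, we have $2N$ tokens in distinct positions below $\ell$. This is impossible, which proves \eqref{eq:sharp}.

Cut time into consecutive \emph{rounds}. A round $J$ ends as soon as $K_i^{3N}(J)=3N$ for some $i$. By \eqref{eq:count} and strong connectivity, $K_j^{2N}(J)\ge2N$ for every $j$. With \eqref{eq:sharp}, this gives
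\begin{equation}\label{eq:round}
2\le K_j^l(J)\le3N\qquad\text{for all $j$ and all } l\ge3N .
\end{equation}

\smallskip
\subsubsection{A regular stretch}
Let $R:=40N^2$, and let $I$ be the union of $(N^3+1)R$ consecutive rounds. For $l\ge3N$, the integer $\sum_iK_i^l(I)$ is nonincreasing in $l$ and bounded in terms of $N$. So there is a level $l_0\ge3N$, bounded in terms of $N$, with $K_i^{l_0}(I)=K_i^{l_0+N}(I)=:K_i$ for all $i$. By \eqref{eq:count}, $|K_i-K_j|\le N-1$.

From now on, a run means a run in $I$ at level $l_0$. Since the counts agree, each run $P$ contains a time at which its value is held at level $l_0+N$. For $0\le r\le N$, let $t_r(P)$ be the first time in $P$ at which the value is held at level $l_0+r$.

Let $(i,j)$ be an edge, and let $P$ be a run of $i$ other than the first. By (H2), the time $t_1(P)-1$ belongs to a run of $j$ with the same value. Call it the \emph{parent} of $P$ at $j$. The parent map is strictly increasing, and it misses $K_j-K_i+1\le N$ runs of $j$.

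Call a run \emph{bad} if it is the first or last of its agent, or if, at some neighbor, its parent and the parent of the next run are not consecutive. There are at most $N(2+N(N-1))\le N^3$ bad runs. Hence there are $R$ consecutive rounds in which no bad run starts. By \eqref{eq:round}, every agent starts between $1$ and $3N$ runs in each of them.

Number the runs of $i$ consecutively as $P_{i,h}$. Choose the numbering so that the parity of $h$ is the value of the run, and the first run starting in this stretch has number $0$ or $1$. Then $P_{i,h}$ is not bad for $1\le h<R$. For these $h$, its parent at $j$ is $P_{j,h+m_{ij}}$, where $m_{ij}$ is even and independent of $h$. Since $P_{i,1}$ lies within the first three rounds of the stretch, $|m_{ij}|<9N$.

For $1\le h<R$ and $1\le r\le N$, we have
\begin{equation}\label{eq:order}
t_{r-1}(P_{j,h+m_{ij}})<t_r(P_{i,h})<t_0(P_{j,h+m_{ij}+1}).
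\end{equation}
Indeed, by (H2), agent $j$ holds the value of $P_{i,h}$ at level $l_0+r-1$ at time $t_r(P_{i,h})-1$. This time lies between $t_1(P_{i,h})-1$ and $t_1(P_{i,h+1})-1$, which belong to consecutive runs of $j$. So it belongs to $P_{j,h+m_{ij}}$, which gives the first inequality. The second follows because, by (H2), an agent cannot hold opposite values at level $l_0$ at consecutive times.

\smallskip
\subsubsection{The layout}
Build an auxiliary digraph on $\ca N$. For each edge $(i,j)$, it has a \emph{direct} arc $i\to j$ of length $-m_{ij}$ and a \emph{reverse} arc $j\to i$ of length $m_{ij}+1$. By \eqref{eq:order}, every arc $a\to b$ of length $\ell$ satisfies
\begin{equation}\label{eq:arc}
t_{r-1}(P_{b,h-\ell})<t_r(P_{a,h}),\qquad1\le r\le N .
\end{equation}
A reverse arc even satisfies $t_N(P_{b,h-\ell})<t_0(P_{a,h})$. Below we start from $h=R/2$ and follow at most $2N$ arcs, so all run numbers stay in $[1,R)$.

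Take a simple cycle through $a$, of total length $\ell$. Iterating \eqref{eq:arc} gives $t_0(P_{a,h-\ell})<t_N(P_{a,h})$, so $\ell\ge0$. If the cycle contains a reverse arc, choose $a$ so that this arc comes last. Then $t_N(P_{a,h-\ell})<t_N(P_{a,h})$, so $\ell\ge1$.

Shorten every reverse arc by $1/N$. No cycle becomes negative, so the shortest distance $\psi_i$ from $i$ to agent $1$ is well defined. The triangle inequalities give
\[
0\le\psi_j-\psi_i-m_{ij}\le1-1/N\quad\text{for each edge }(i,j).
\]
Since $m_{ij}$ is even, the angles $\phi_i:=\pi\psi_i$ satisfy $\phi_j-\phi_i\in[0,\pi)$ modulo $2\pi$.

It remains to show that the angles are not all equal. If they were, all differences $\psi_j-\psi_i$ would be even integers, and $m_{ij}=\psi_j-\psi_i$ on every edge. Fix $i$ and let $k:=t_N(P_{i,h})$. By (H1), some $j\ne i$ holds the opposite value at level $l_0+N$ at time $k$. Put $h':=h+\psi_j-\psi_i$.

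Following direct arcs from $i$ to $j$ gives $t_0(P_{j,h'})<k$. The run $P_{j,h'}$ has the same value as $P_{i,h}$, so $k$ belongs to a later run of $j$. Hence $t_N(P_{j,h'+1})\le k$. Following direct arcs from $j$ back to $i$ gives $t_0(P_{i,h+1})<k$. This contradicts $k\in P_{i,h}$.

The angles therefore form a circular layout, which proves (i).\hfill\QED

\end{document}
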